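# The Price of Clustering in DC Microgrids with Non-Monotone Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when a DC microgrid with non-monotone loads and $S$ powered buses can be divided into passive clusters with one powered bus each. We use the model and controllers of Malan et al., and measure a network by its margin, the smallest eigenvalue of its grounded Laplacian relative to the non-monotonicity of the loads. We prove that such clusters can always be chosen to keep a fraction $1/S$ of the margin, and that this fraction is best possible. If the margin exceeds $S$ and the control gains are large enough, one linear system and $S-1$ maximum flows yield clusters that are all output strictly equilibrium-independent passive (OS-EIP). For every $S\ge2$, deciding whether such clusters exist is NP-hard as soon as the margin may fall a fixed amount below $S$. Assigning each bus to its electrically nearest source can lose an unbounded factor, even with two sources.

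## I. Introduction

A bus with a constant power load and no steady-state supply cannot be made passive on its own. Malan, Ferguson, Cucuzzella, Scherpen and Hohmann [1] overcome this by grouping such buses with a powered bus and certifying the passivity of the resulting cluster. A microgrid of passive clusters is stable, and the certificates remain valid when the lines between clusters are opened. This modularity has a cost, because a line between two clusters helps neither of them. A microgrid may therefore be passive as a whole and still have no division into smaller passive clusters. We determine how large this cost can be and how to choose clusters that limit it.

*Literature Review:* Passivity-based control of DC networks with power at every bus is treated in [2], [3], and further stability certificates are given in [4]–[6]. Certificates at the level of clusters appear in [1] for DC microgrids and in [7] for inverter networks. Both test a given partition. For choosing one, [1, Remark 10] recommends one powered bus per cluster, with every other bus joining the electrically closest powered bus. A rule of this kind, based on effective resistance, is also used in [8]. Neither paper gives a guarantee for the rule. In controlled islanding, [9] searches over partitions subject to Lyapunov conditions, whereas we ask when a suitable partition must exist.

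The margin we use is a weighted version of the smallest grounded Laplacian eigenvalue [10]. The theory of spectral minimal partitions [11] optimises related eigenvalues over partitions without prescribed terminals. The closest result in spirit is the confluent flow theorem [12], by which a flow to $k$ sinks can be rerouted on disjoint trees at the cost of a factor $1+\ln k$ in node congestion. It does not bound an eigenvalue. We know of no earlier lower bound for the grounded eigenvalues of the parts in terms of that of the whole graph.

*Main Contributions:* Our main tool is a splitting theorem. If a graph Laplacian plus $M$ diagonal matrices of arbitrary sign is positive definite, then the vertices can be divided into $M$ parts so that the Laplacian of the $m$-th part plus the $m$-th diagonal matrix alone is positive definite. For a microgrid with $S$ sources, we obtain:

1. The exact worst-case loss of margin, $\lceil S/q\rceil$, for clusters with at most $q$ sources.
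2. A polynomial-time construction of OS-EIP clusters when the margin exceeds this number and the gains satisfy explicit inequalities.
3. A local bound in which $S$ is replaced by the number of sources feeding a bus.
4. Two-source networks on which the nearest-source rule loses an unbounded factor.
5. NP-hardness of single-source clustering just below the threshold $S$, and of approximating the best such clustering within any factor below $\max\{2,(S+1)/2\}$, for each $S\ge2$.

*Paper Organisation:* Section II gives the model and the objectives. Section III proves the splitting theorem, and Section IV applies it to microgrids. Section V treats the nearest-source rule and computational hardness. Section VI gives an example and Section VII concludes.

*Notation and Preliminaries:* Vector inequalities hold entrywise, $\mathbf 1$ is the vector of ones, and $K\succ0$ means symmetric positive definite. Consider a graph with edge weights $g_{nn'}>0$, and put $g_{nn'}=0$ for non-adjacent vertices. The Laplacian $\mathcal L_V$ of the subgraph *induced* by a vertex set $V$ is given by
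$$x^T\mathcal L_Vx=\sum_{\{n,n'\}\subseteq V}g_{nn'}(x_n-x_{n'})^2 .$$
Edges leaving $V$ do not contribute, so $\mathcal L_V$ is in general not a principal submatrix of the full Laplacian.

**Definition 1** (OS-EIP, see [1]). A linear system in error coordinates, with input $u$ and output $y$, is OS-EIP if there are $\rho>0$ and a $C^1$ storage function $H\ge0$, $H(0)=0$, such that $\dot H\le u^Ty-\rho y^Ty$ for all states and inputs.

## II. Modelling and Problem Description

A microgrid is a connected graph on buses $\mathcal N=\mathcal S\cup\mathcal F$. The voltage setting buses $\mathcal S=\{1,\dots,S\}$, called *sources*, have steady-state power. The voltage following buses $\mathcal F$, called *followers*, do not. A line $l$ has resistance $R_{\mathrm t,l}>0$, inductance $L_{\mathrm t,l}>0$ and weight $g_l=1/R_{\mathrm t,l}$. The load current at bus $n$ is a monotone function of the voltage $v_n$ minus $Y_nv_n$, where $Y_n\ge0$. We write $Y=\operatorname{diag}(Y_n)$.

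A *cluster* is a set of buses that contains a source and induces a connected subgraph. A *clustering* is a partition of $\mathcal N$ into clusters. It is *single-source* if every cluster has exactly one source.

### A. Controlled Cluster Model

Following [1], the error dynamics of a cluster with incidence matrix $E$ are
$$\begin{aligned}L_n\dot i_n&=-R_ni_n-v_n+v_{\mathrm V,n},\\ C_n\dot v_n&=i_n+Y_nv_n+(Ei_{\mathrm t})_n+u_n,\\ L_{\mathrm t,l}\dot i_{\mathrm t,l}&=-R_{\mathrm t,l}i_{\mathrm t,l}-(E^Tv)_l,\end{aligned}\tag{1}$$
with $R_n,L_n,C_n>0$ and output $v$. The input $u$ collects the currents of the external lines and of the monotone load parts. Omitting the bus index, the controllers of [1] are
$$\begin{aligned}\dot\xi&=\omega v,& v_{\mathrm V}&=-\psi_vv-\psi_ii-\xi-\delta L\dot v&&\text{on }\mathcal S,\\ \dot\xi&=\tau(\alpha v-\xi),& v_{\mathrm V}&=-(\alpha-1)v-\beta i+\xi-\delta L\dot v&&\text{on }\mathcal F.\end{aligned}\tag{2}$$
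All gains are positive, and $\dot v$ is obtained from the capacitor current.

Put $\bar\psi_j=R_j+\psi_{i,j}$, $T_k=L_k/(R_k+\beta_k)$ and $T_{\mathrm t}=\max_lL_{\mathrm t,l}/R_{\mathrm t,l}$.

**Assumption 1.** For all $j\in\mathcal S$ and $k\in\mathcal F$,
$$\gamma_j:=\min\Big\{\delta_j,\frac{(1+\psi_{v,j})\bar\psi_j-L_j\omega_j}{\bar\psi_j^2}\Big\}-Y_j>0,\qquad \gamma_k:=\delta_k\min\Big\{1,\frac{T_k^2}{T_{\mathrm t}^2}\Big\}-Y_k>0 .$$

The first inequality restates the condition of [1, Theorem 5]. We measure the stiffness of the sources by
$$\kappa=\min_{j\in\mathcal S}\frac{\gamma_j}{\gamma_j+d_j},\qquad d_j=\sum_{k\in\mathcal F}g_{jk}.$$
Raising $\delta$ and $\psi_v$ satisfies Assumption 1 and brings $\kappa$ arbitrarily close to $1$. Neither depends on the clustering.

### B. Cluster Margin

**Definition 2** (Margin). The margin of a cluster $\mathcal C$ is
$$\mu(\mathcal C)=\inf\Big\{\frac{x^T\mathcal L_{\mathcal C}x}{x^TYx}\ :\ x\in\mathbb R^{\mathcal C},\ x=0\text{ on }\mathcal S,\ x^TYx>0\Big\},$$
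with $\inf\emptyset=\infty$. The margin of a clustering is the least margin of its clusters. We denote by $\mu_q^\star$ the largest margin of a clustering with at most $q$ sources per cluster.

Since $\mathcal C$ is connected and contains a source, a number $t\ge0$ satisfies $t<\mu(\mathcal C)$ exactly when $\mathcal L_{\mathcal C}-tY$ is positive definite on the vectors vanishing on $\mathcal S$.

**Proposition 3.** *Consider a cluster $\mathcal C$ with dynamics (1), (2).*

1. *If it is OS-EIP, then $\mu(\mathcal C)>1$.*
2. *If Assumption 1 holds and $\kappa\mu(\mathcal C)>1$, then it is OS-EIP with a positive definite quadratic storage function. That is, the linear matrix inequality of [1, Theorem 9] is feasible.*

The proof is in Appendix A. It combines the steady-state argument of [1, Proposition 7] with a frequency-wise dissipation estimate in the spirit of [4], and we claim no novelty for it. Its role is to translate statements about margins into statements about passivity.

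### C. Clustering Problem

**Objective 1.** Determine how much of $\mu(\mathcal N)$ can always be kept by a clustering with at most $q$ sources per cluster, and construct such a clustering.

**Objective 2.** Determine how close the nearest-source rule, or any polynomial-time rule, can come to $\mu_1^\star$.

## III. Splitting a Positive Definite Network

In this section, we prove the splitting theorem. Section III-A separates a flow that serves several supply-demand patterns into flows on disjoint vertex sets. Section III-B encodes positive definiteness as such a flow.

### A. Splitting a Flow

For a flow $J$ on the arcs of a directed graph, let $(\partial J)_n$ be the inflow minus the outflow at vertex $n$.

**Lemma 4.** *Let $J\ge0$ be a flow on a finite directed graph with vertex set $V$. Let $b_1,\dots,b_M\in\mathbb R^V$ satisfy $\partial J+\sum_mb_m\ge0$. Then there are a partition $V_1,\dots,V_M$ of $V$, with empty parts allowed, and a flow $0\le J'\le J$ vanishing on all arcs between different parts, such that*
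$$(\partial J')_n+b_{m,n}\ge0\qquad\text{for all }m\text{ and }n\in V_m .$$
*They can be computed with $M-1$ maximum flows.*

*Proof.* We use induction on $M$, the case $M=1$ being trivial. Give the arcs the capacities $J$. Add an origin with an arc of capacity $\max\{b_{1,n},0\}$ to each $n$, and a destination with an arc of capacity $\max\{-b_{1,n},0\}$ from each $n$.

Take a maximum flow and a minimum cut. Let $I$ be the flow on the original arcs, and let $V_1\subseteq V$ be the origin side of the cut. By the max-flow min-cut theorem [13], arcs leaving the origin side are saturated and arcs entering it carry no flow.

For $n\in V_1$, the arc to the destination is saturated, so flow conservation gives
$$(\partial I)_n+b_{1,n}\ge0 .\tag{3}$$
For $n\notin V_1$, the arc from the origin is saturated, so $(\partial I)_n+b_{1,n}\le0$. Subtracting this from the hypothesis gives
$$(\partial(J-I))_n+\sum_{m\ge2}b_{m,n}\ge0 .\tag{4}$$

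The flow $I$ vanishes on arcs entering $V_1$, and $J-I$ vanishes on arcs entering $V\setminus V_1$. Restricting $I$ to the arcs inside $V_1$, and $J-I$ to the arcs inside $V\setminus V_1$, therefore deletes only outflows. Hence (3) and (4) survive the restriction. Set $J'=I$ inside $V_1$, and apply the induction hypothesis to $J-I$ and $b_2,\dots,b_M$ on $V\setminus V_1$. ∎

### B. Splitting a Quadratic Form

**Theorem 5.** *Consider a weighted graph on a finite set $V$ and vectors $a_1,\dots,a_M\in\mathbb R^V$ with*
$$K:=\mathcal L_V+\sum_{m=1}^M\operatorname{diag}(a_m)\succ0 .$$
*Then there is a partition $V_1,\dots,V_M$ of $V$, with empty parts allowed, such that*
$$\mathcal L_{V_m}+\operatorname{diag}(a_m|_{V_m})\succ0$$
*for every nonempty part. It can be computed with one linear system and $M-1$ maximum flows.*

*Proof.* The matrix $K$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative with positive diagonal, and $\varphi:=K^{-1}\mathbf 1>0$.

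For each edge with $\varphi_n<\varphi_{n'}$, introduce an arc $n\to n'$ carrying $J_{nn'}=g_{nn'}(\varphi_{n'}-\varphi_n)$. Then $\partial J=\mathcal L_V\varphi$. With $b_{m,n}=a_{m,n}\varphi_n-1/M$, we have
$$\partial J+\sum_mb_m=K\varphi-\mathbf 1=0 .$$
Lemma 4 yields a partition and a flow $J'_{nn'}=\theta_{nn'}J_{nn'}$, with $\theta_{nn'}\in[0,1]$, that is supported inside the parts and satisfies
$$(\partial J')_n+a_{m,n}\varphi_n\ge1/M,\qquad n\in V_m .\tag{5}$$

Let $x\in\mathbb R^{V_m}$. Multiplying (5) by $x_n^2/\varphi_n$ and summing over $V_m$ gives
$$\sum_{n\to n'\text{ in }V_m}\theta_{nn'}g_{nn'}(\varphi_{n'}-\varphi_n)\Big(\frac{x_{n'}^2}{\varphi_{n'}}-\frac{x_n^2}{\varphi_n}\Big)+\sum_{n\in V_m}a_{m,n}x_n^2\ \ge\ \sum_{n\in V_m}\frac{x_n^2}{M\varphi_n}.\tag{6}$$
Direct expansion verifies the identity
$$(\varphi_{n'}-\varphi_n)\Big(\frac{x_{n'}^2}{\varphi_{n'}}-\frac{x_n^2}{\varphi_n}\Big)=(x_{n'}-x_n)^2-\varphi_n\varphi_{n'}\Big(\frac{x_{n'}}{\varphi_{n'}}-\frac{x_n}{\varphi_n}\Big)^2 .\tag{7}$$
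Since $0\le\theta_{nn'}\le1$, the first sum in (6) is at most $x^T\mathcal L_{V_m}x$. The right side of (6) is positive for $x\neq0$, which proves the claim. ∎

The hypothesis involves only the sum of the $a_m$. The conclusion thus holds for every way of distributing that sum, although all edges between the parts are discarded.

**Remark 1.** Identity (7) is the known discrete Picone identity behind the ground state transform (see [14]). Theorem 5 resembles in form the degree-constrained graph decompositions of Stiebitz [15]. It was suggested by the known identity
$$\det\big(\mathcal L_V+(a+b)\mathrm{Id}\big)=\sum_{A\subseteq V}\det(\mathcal L_A+a\,\mathrm{Id})\det(\mathcal L_{V\setminus A}+b\,\mathrm{Id})$$
for scalars $a,b$ (see [16]). A positive term of such a sum does not imply definiteness, and the identity is not used here.

## IV. The Price of Clustering

We now address Objective 1. Section IV-A gives the worst-case bound, and Section IV-B refines it for networks in which each bus is fed by few sources.

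### A. Sharing the Margin

**Theorem 6.** *Partition the sources into groups $\mathcal S_1,\dots,\mathcal S_M$, and let $t_1,\dots,t_M\ge0$ satisfy $\sum_mt_m<\mu(\mathcal N)$. Then there is a clustering in which each cluster $\mathcal C$ has all its sources in one group $\mathcal S_m$ and satisfies $\mu(\mathcal C)>t_m$. It can be computed with one linear system and $M-1$ maximum flows.*

*Proof.* On the graph induced by $V=\mathcal F$, set
$$a_{m,k}=\sum_{j\in\mathcal S_m}g_{jk}-t_mY_k .$$
The matrix $K$ of Theorem 5 represents $\mathcal L_{\mathcal N}-(\sum_mt_m)Y$ on the vectors vanishing on $\mathcal S$. Hence $K\succ0$.

The resulting partition makes $\mathcal L_{\mathcal S_m\cup V_m}-t_mY$ positive definite on the vectors vanishing on $\mathcal S_m$. Every connected component of $\mathcal S_m\cup V_m$ contains a source, since its indicator vector would otherwise give a nonpositive value. These components are therefore clusters, each with margin above $t_m$. ∎

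With singleton groups, the margin of the microgrid can be shared among the sources in any prescribed proportions. Equal shares give the exact price of clustering.

**Theorem 7.** *Every microgrid with $S$ sources satisfies, for $1\le q\le S$,*
$$\frac{\mu(\mathcal N)}{\lceil S/q\rceil}\ \le\ \mu_q^\star\ \le\ \mu(\mathcal N).$$
*For all $S$ and $q$, the lower bound is attained by a microgrid with identical lines and loads, for which $\mu(\mathcal N)=\lceil S/q\rceil$ and $\mu_q^\star=1$.*

*Proof.* The upper bound follows from $x^T\mathcal L_{\mathcal N}x\ge\sum_{\mathcal C}x^T\mathcal L_{\mathcal C}x$.

For the lower bound, form $M=\lceil S/q\rceil$ groups of at most $q$ sources. Apply Theorem 6 with $t_m=t/M$, where $t<\mu(\mathcal N)$, and let $t$ increase to $\mu(\mathcal N)$.

If $M=1$, the two bounds coincide, and we scale the loads so that $\mu(\mathcal N)=1$. If $M\ge2$, take one follower for each $M$-element subset of $\mathcal S$. Join it to the sources of that subset by unit conductances, and let $Y_n=1$ for all $n$. Then $\mu(\mathcal N)=M$.

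Any admissible clustering of this network has at least $M$ clusters. Choose $M$ sources from distinct clusters. The corresponding follower keeps only one line inside its own cluster, which therefore has margin at most $1$. ∎

**Corollary 8.** *Let $M=\lceil S/q\rceil$. If Assumption 1 holds and $\kappa\mu(\mathcal N)>M$, then one linear system and $M-1$ maximum flows yield a clustering into OS-EIP clusters with at most $q$ sources each. Such gains exist whenever $\mu(\mathcal N)>M$. There is a microgrid with $\mu(\mathcal N)=M$ that has no such clustering for any gains.*

*Proof.* Apply Theorem 6 with $t_m=1/\kappa$, followed by Proposition 3.2. The second claim holds because $\kappa$ can be brought arbitrarily close to $1$. The third follows from Theorem 7 and Proposition 3.1. ∎

Under the equilibrium assumption of [1], the clustered microgrid is then asymptotically stable by [1, Theorem 11].

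**Remark 2.** Margins, the numbers $\gamma_n$ and $\kappa$ do not decrease when the $Y_n$ are lowered. A clustering computed from upper bounds on uncertain loads is thus valid for all loads within those bounds.

### B. A Local Bound

Fix $0\le t<\mu(\mathcal N)$. Let $K$ represent $\mathcal L_{\mathcal N}-tY$ on the vectors vanishing on $\mathcal S$, and put $\varphi=K^{-1}\mathbf 1$. We say that source $j$ *feeds* follower $k$ if there is a path $j,k_1,\dots,k_p=k$ through followers with $\varphi_{k_1}<\dots<\varphi_{k_p}$. Let $r_k$ be the number of sources feeding $k$.

**Proposition 9.** *We have $r_k\ge1$ for all followers. There is a single-source clustering in which every follower is fed by the source of its cluster, and every cluster $\mathcal C$ containing a follower satisfies*
$$\mu(\mathcal C)>\frac{t}{\max_{k\in\mathcal C\cap\mathcal F}r_k}.$$

*Proof.* Since $(K\varphi)_k=1$ and $Y_k\ge0$, each follower is adjacent to a source or to a follower with smaller $\varphi$. Descending along $\varphi$ gives $r_k\ge1$.

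Set $a_{j,k}=g_{jk}-tY_k/r_k$ if $j$ feeds $k$, and $a_{j,k}=0$ otherwise. A source feeds all adjacent followers, so $\mathcal L_{\mathcal F}+\sum_j\operatorname{diag}(a_j)=K$. Apply Theorem 5.

By (5), each $k\in V_j$ is adjacent to $j$ or to a vertex of $V_j$ with smaller $\varphi$. Hence $\mathcal C=\{j\}\cup V_j$ is connected, and $j$ feeds all of $V_j$. Theorem 5 now gives $x^T\mathcal L_{\mathcal C}x>t\sum_{k\in V_j}Y_kx_k^2/r_k$ for every nonzero $x$ with $x_j=0$. ∎

For instance, $r_k\le2$ in a ring or path network, whatever the number of sources.

## V. Limits of Clustering Rules

We turn to Objective 2. Section V-A examines the nearest-source rule, and Section V-B examines all polynomial-time rules.

### A. The Nearest-Source Rule

Electrical distance may mean either effective resistance or the least total resistance of a path. Neither choice gives a guarantee.

**Proposition 10.** *For either distance, there are microgrids with two sources and $Y_n=1$ for all $n$ in which assigning each follower to its nearest source gives a clustering whose margin is an arbitrarily small fraction of $\mu_1^\star$.*

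*Proof.* Consider first the effective resistance $\mathcal R$. Let $h$ be the harmonic function with $h_1=1$ and $h_2=0$. Expanding $\mathcal R$ in terms of the Laplacian pseudoinverse gives $\mathcal R_{n1}-\mathcal R_{n2}=(1-2h_n)\mathcal R_{12}$. Thus $n$ is nearer to source 1 exactly when $h_n>1/2$.

Take followers $a,b$ with $g_{1b}=\varepsilon\in(0,1)$, $g_{1a}=g_{ab}=1$ and $g_{2a}=1+\varepsilon$. With $\varepsilon'=\varepsilon/(1+\varepsilon)$,
$$h_a=\frac{1+\varepsilon'}{2+\varepsilon+\varepsilon'}\in\Big(\frac{1-\varepsilon}2,\frac12\Big),\qquad h_b=\frac{\varepsilon+h_a}{1+\varepsilon}>\frac12 .$$
The rule forms the cluster $\{1,b\}$, whose margin is $\varepsilon$. Assigning both followers to source 1 gives margin at least $(3-\sqrt5)/2$.

For path resistance, join a follower $b$ by unit conductances to source 1 and to followers $a_1,\dots,a_N$, where $N\ge2$. Join each $a_p$ to source 2 with conductance $N$. The rule forms $\{1,b\}$, whose margin is $1$. Assigning all followers to source 2 gives margin at least $N/2$, because $(x_b-x_{a_p})^2\ge x_b^2/2-x_{a_p}^2$. ∎

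### B. Computational Hardness

Bisection with definiteness tests finds $t<\mu(\mathcal N)$ arbitrarily close to a finite $\mu(\mathcal N)$. For rational data, Theorems 6 and 7 thus give a polynomial-time clustering within a factor $S+\varepsilon$ of $\mu_1^\star$. The next theorem limits any improvement.

**Theorem 11.** *Fix $S\ge2$ and $\varepsilon\in(0,1)$, and let $c_S=\max\{2,(S+1)/2\}$. For microgrids with $S$ sources, rational data and $\mu(\mathcal N)\ge S-\varepsilon$, it is NP-hard to distinguish*
$$\mu_1^\star\ge c_S-\varepsilon\qquad\text{from}\qquad\mu_1^\star\le1 .$$

The proof is in Appendix B. By Proposition 3, the first case has an OS-EIP single-source clustering for suitable gains, and the second has none for any gains. The threshold in Corollary 8 for $q=1$ is therefore also computationally sharp. Above $S$, passive clusters always exist and are easy to find. Just below $S$, deciding their existence is NP-hard.

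**Remark 3.** Unless $\mathrm P=\mathrm{NP}$, the approximation factor $S$ is optimal for $S=2$, and optimal up to a factor smaller than two for every $S$. We have not closed the gap between $(S+1)/2$ and $S$ for $S\ge3$.

## VI. Numerical Example

We use the filter and line parameters and the gains of [1, Section VI], with $Y_n=3\,\mathrm S$ at every bus. Buses 1 and 2 are sources, and buses 3–10 are followers. All line lengths lie in the range used in [1].

| Line | 1–3 | 2–3 | 1–4 | 3–4 | 4–5, …, 4–10 |
|---|---|---|---|---|---|
| Length (km) | 1 | 0.8 | 5 | 0.2 | 0.2 |
| Conductance (S) | 100 | 125 | 20 | 500 | 500 |

These values give $\gamma_j\approx96.9$ at the sources, $\gamma_k\approx17.0$ at the followers and $\kappa\approx0.437$. Assumption 1 holds.

Since $h_3\approx0.488$ and $h_4=\dots=h_{10}\approx0.508$, the effective resistance rule forms the cluster $\{1,4,\dots,10\}$. The indicator vector of its followers shows that its margin is at most $20/21$. No choice of gains makes this cluster OS-EIP.

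Now apply Theorem 6 with $t_1=t_2=2.5$. The linear system gives
$$\varphi_3\approx0.0939,\qquad\varphi_4\approx0.1313,\qquad\varphi_5=\dots=\varphi_{10}\approx0.1374 .$$
Since $K$ is symmetric with nonpositive off-diagonal entries, this positive solution certifies $K\succ0$. The entries of $b_1$ are approximately $8.18$ at bus 3, $1.14$ at bus 4 and $-1.53$ at each remaining follower. The capacities are approximately $18.7$ on the arc $3\to4$ and $3.06$ on each arc leaving bus 4.

The maximum flow meets all demands, and the minimum cut assigns every follower to source 1. As $2.5\kappa>1$, both clusters are OS-EIP with the gains of [1] unchanged.

## VII. Conclusion

We showed that dividing a DC microgrid into clusters with at most $q$ of its $S$ sources costs exactly a factor $\lceil S/q\rceil$ of its margin in the worst case. Above this threshold, and with sufficiently large gains, maximum flows produce OS-EIP clusters. For single-source clusters, the problem is NP-hard just below the threshold, and the nearest-source rule has no bounded guarantee. Our construction uses bounds on the loads. Whether one clustering can serve all load profiles with a loss depending only on $S$ remains open.

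## Appendix A: Proof of Proposition 3

For the first claim, let $x$ vanish on $\mathcal S$. The input $u=(\mathcal L_{\mathcal C}-Y)x$ admits the steady state
$$v=x,\qquad i=0,\qquad i_{\mathrm t}=-R_{\mathrm t}^{-1}E^Tx,\qquad\xi_j=0,\qquad\xi_k=\alpha_kx_k .$$
There $\dot H=0$, so $x^T(\mathcal L_{\mathcal C}-Y)x\ge\rho x^Tx$. Hence $\mu(\mathcal C)>1$.

For the second claim, let $K_0$ be $\mathcal L_{\mathcal C}$ plus the diagonal matrix with entries $\gamma_j$ at sources and $-Y_k$ at followers. For $d_j>0$,
$$\frac{\gamma_j}{d_j}x_j^2+(x_k-x_j)^2\ge\kappa x_k^2 .$$
Multiply by $g_{jk}$ and sum over the source–follower lines of $\mathcal C$. This gives $x^TK_0x\ge x'^T(\kappa\mathcal L_{\mathcal C}-Y)x'$, where $x'$ is $x$ with its source entries set to zero. The right side is positive if $x'\ne0$. If $x'=0$, then $x^TK_0x\ge\sum_j\gamma_jx_j^2$. Thus $K_0\succ0$.

Write (1), (2) as $C\dot v=u-z$. Here $z$ is the output of a linear system with input $v$, state $(\xi,i+\delta v,i_{\mathrm t})$ and transfer matrix
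$$\operatorname{diag}(G_n(s))-Y+E(R_{\mathrm t}+sL_{\mathrm t})^{-1}E^T .$$
With bus indices omitted and $\bar\beta=R+\beta$,
$$G_j(s)=\frac{\delta Ls+1+\psi_v+\omega/s}{Ls+\bar\psi},\qquad G_k(s)=\frac{\delta Ls+\alpha s/(s+\tau)}{Ls+\bar\beta}.$$
At $s=\sqrt{-1}\,\Omega$ with $\Omega\neq0$, and with $\chi=1/(1+\Omega^2T_{\mathrm t}^2)$,
$$\operatorname{Re}G_j=\frac{\delta L^2\Omega^2+(1+\psi_v)\bar\psi-L\omega}{L^2\Omega^2+\bar\psi^2}\ge\gamma_j+Y_j,$$
$$\operatorname{Re}G_k=\frac{\Omega^2}{L^2\Omega^2+\bar\beta^2}\Big(\delta L^2+\frac{\alpha(\bar\beta+L\tau)}{\tau^2+\Omega^2}\Big)\ge(1-\chi)(\gamma_k+Y_k).$$
Each line admittance has real part at least $\chi g_l$. The Hermitian part of the transfer matrix therefore dominates $\chi K_0+(1-\chi)\operatorname{diag}(\gamma_n)$. Its eigenvalues are at least $2\rho$ for some $\rho>0$ independent of $\Omega$.

At each source, replace the state $i+\delta v$ by $i+\delta v+\xi/\bar\psi$. This decouples the integrators, which contribute $\xi_j/\bar\psi_j$ to $z_j$ and nothing to the Hermitian part. The remainder $z'$ is the output of a system with a Hurwitz state matrix and state $x_{\mathrm r}$. By continuity, its Hermitian part obeys the same bound at all frequencies, including $0$ and $\infty$.

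The strict Kalman–Yakubovich–Popov lemma [17], which needs no controllability, now gives a symmetric $P$ such that
$$\frac{d}{dt}(x_{\mathrm r}^TPx_{\mathrm r})-v^Tz'+\rho v^Tv$$
is negative definite in $(x_{\mathrm r},v)$. Setting $v=0$ gives a strict Lyapunov inequality, so $P\succ0$. The positive definite function
$$H=\frac12v^TCv+\sum_{j\in\mathcal C\cap\mathcal S}\frac{\xi_j^2}{2\omega_j\bar\psi_j}+x_{\mathrm r}^TPx_{\mathrm r}$$
satisfies $\dot H\le u^Tv-\rho v^Tv$. ∎

## Appendix B: Proof of Theorem 11

Fix a rational $\eta\in(0,1)$ with $(1-\eta)S\ge S-\varepsilon$ and $(1-\eta)^2c_S\ge c_S-\varepsilon$. Symbols introduced here are local to this appendix.

We reduce from Label Cover. An instance is a bipartite graph on $U\cup V$ without isolated vertices, with label sets $A$ for $U$ and $B$ for $V$, and a map $\pi_{uv}:A\to B$ on each edge. A labelling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For each $\zeta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies more than a fraction $\zeta$ of the edges. This holds with degrees and label sets bounded in terms of $\zeta$ [18], [19].

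We encode labels by the standard long code. Step 3 follows the pattern of [20], where the admissible code words depend on boundedly many coordinates.

*Step 1: From colourings to microgrids.* A colouring instance has variables $z$, each with a nonempty list of colours from $\mathcal S$, and at least one clause. A clause $c$ is a vector of rational weights $w_{cz}\ge0$ with sum $S$. The value of a colouring $\sigma$ that respects the lists is
$$\min_c\max_{j\in\mathcal S}\sum_{\sigma(z)=j}w_{cz}.$$
Let $\nu$ be the optimal value and $W=\sum_{c,z}w_{cz}$, so that $1\le\nu\le S\le W$.

Build a microgrid as follows.

- Each variable is a follower with $Y_z=W$, joined to each source in its list with conductance $W^2+W/\eta$.
- Each clause is a follower with $Y_c=1$, joined to the variables with conductances $w_{cz}$.
- The sources are unloaded and joined in a path, which affects no margin.

We claim that
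$$(1-\eta)\nu\le\mu_1^\star\le\nu,\qquad\mu(\mathcal N)\ge(1-\eta)S.\tag{8}$$

If a single-source clustering puts $z$ with a source outside its list, the unit vector at $z$ shows that its margin is at most $1\le\nu$. Otherwise, the clustering defines a colouring, and the unit vector at its worst clause shows that the margin is at most $\nu$.

Conversely, cluster the variables by an optimal colouring and put each clause with its heaviest colour. Since $(x_c-x_z)^2\ge(1-\eta)x_c^2-x_z^2/\eta$, every resulting cluster satisfies, for $x=0$ on $\mathcal S$,
$$x^T\mathcal L_{\mathcal C}x\ge(1-\eta)\nu\sum_cx_c^2+W^2\sum_zx_z^2\ge(1-\eta)\nu\,x^TYx .$$
The same estimate holds on $\mathcal N$ with $S$ in place of $\nu$. This proves (8).

It remains to show that distinguishing $\nu\ge(1-\eta)c_S$ from $\nu=1$ is NP-hard.

*Step 2: The case $S\ge3$.* For each source $j$, introduce a variable $z_j$ with list $\{j\}$. For each pair of sources $a<b$, each $v\in V$ and each $X\subseteq B$, introduce a variable $z_{ab}(v,X)$. Its list is $\{a\}$ if $X=B$, $\{b\}$ if $X=\emptyset$, and $\{a,b\}$ otherwise.

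For each pair $a<b$, we define weight vectors of sum $1$, called *bundles*, by means of zero-sum games.

- Choose $u\in U$ and a nonempty set of variables $z_{ab}(v,X)$ with $v$ adjacent to $u$. The maximiser picks one of them, the minimiser picks $i\in A$, and the payoff is the indicator of $\pi_{uv}(i)\in X$. One fixed optimal mixed strategy of the maximiser is an *$(a,b)$-bundle*.
- Choose $v\in V$ and a nonempty set of variables $z_{ab}(v,X)$. The minimiser now picks $i\in B$, and the payoff is the indicator of $i\notin X$. One fixed optimal mixed strategy of the maximiser is a *$(b,a)$-bundle*.

The *level* of a bundle is the value of its game. For every source $j$, take every choice of one $(j,j')$-bundle for each $j'\ne j$ whose levels sum to at least $(1-\eta)(S-1)/2$. The sum of these bundles, together with weight $1$ on $z_j$, is a clause. The games have bounded size and $S$ is fixed, so the construction takes polynomial time.

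If $\ell$ satisfies all edges, give $z_{ab}(v,X)$ colour $a$ exactly when $\ell(v)\in X$. Each $(j,j')$-bundle then has weight at least its level on colour $j$. Hence $\nu\ge(1-\eta)(S+1)/2$.

Conversely, suppose a colouring has value above $1$. Call a $(j,j')$-bundle *lost* if all variables of its game have colour $j'$. Lost bundles exist because of the lists for $X=\emptyset$ and $X=B$. Let $\lambda_{jj'}$ be the largest level of a lost $(j,j')$-bundle.

A clause built from lost bundles would have weight exactly $1$ on every colour. Thus $\sum_{j'\neq j}\lambda_{jj'}<(1-\eta)(S-1)/2$ for every $j$. Summing over $j$ gives a pair $a<b$ with $\lambda_{ab}+\lambda_{ba}<1-\eta$. Put $\lambda=\lambda_{ab}<1-\eta$.

For this pair, apply the minimax theorem to the game at $u$ on all its variables coloured $b$, and to the game at $v$ on all its variables coloured $a$. This gives distributions $P_u$ on $A$ and $P_v$ on $B$. Fix an edge $uv$, let $P$ be the image of $P_u$ under $\pi_{uv}$, and let $Q=P_v$. According to the colour of $z_{ab}(v,X)$, every $X\subseteq B$ satisfies
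$$P(X)\le\lambda\qquad\text{or}\qquad Q(X)>\lambda+\eta .\tag{9}$$

Order the support of $P$ by increasing $Q(i)/P(i)$. Let $X$ be the shortest initial segment with $P(X)>\lambda$, let $i$ be its last element, and put $X'=X\setminus\{i\}$. The ordering gives $Q(X')\le P(X')\le\lambda$, so (9) implies $Q(i)>\eta$.

The labels from $i$ onwards have $P$-mass at least $1-\lambda>\eta$, and each has ratio at least $Q(i)/P(i)$. Hence $1\ge\eta Q(i)/P(i)$, and so $P(i)Q(i)>\eta^3$.

Drawing all labels independently from $P_u$ and $P_v$ therefore satisfies each edge with probability above $\eta^3$. The choice $\zeta=\eta^3$ completes this case.

*Step 3: The case $S=2$.* Let $d=\lceil1/\eta\rceil$, and duplicate labels if necessary so that $|A|\ge d$. The variables are the pairs $(u,X)$ with $X\subseteq A$ and $(v,X)$ with $X\subseteq B$, where $(v,X)$ is identified with $(u,\pi_{uv}^{-1}X)$ for every edge. Classes containing a full label set have list $\{1\}$, classes containing an empty set have list $\{2\}$, and all others have list $\{1,2\}$.

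A fully satisfying labelling assigns colour $1$ to a pair exactly when $X$ contains the label of its vertex, and this respects the identifications. So if one class contains both a full and an empty set, no such labelling exists. In that event we output a fixed instance with $\nu=1$.

Otherwise, for every $u$, every $X\subseteq A$ and every $D\subseteq A$ with $|D|=d$, form a clause with weight $1$ on $(u,X)$ and weight $1/d$ on each $(u,X\triangle\{i\})$, $i\in D$. Weights on identified variables are added. A fully satisfying labelling gives $\nu\ge2-1/d\ge2(1-\eta)$.

Suppose a colouring has value above $1$, and let $f_u(X)$ and $f_v(X)$ denote its colours. At every $X$, fewer than $d$ single-element changes alter $f_u$. By Simon's theorem [21], a Boolean function with this property depends on at most $d\,4^d$ coordinates.

Each $f_v$ is nonconstant, so it depends on some coordinate $\ell(v)$. Since $f_v(X)=f_u(\pi_{uv}^{-1}X)$, the function $f_u$ depends on a coordinate in $\pi_{uv}^{-1}(\ell(v))$. Choosing $\ell(u)$ uniformly among the coordinates on which $f_u$ depends satisfies each edge with probability at least $1/(d\,4^d)$. Any smaller $\zeta$ completes the proof. ∎
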